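# Efficient Location Estimation in Linear Algebraic Time: a Characterization for Estimators Insensitive to Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks when a location estimator can be both asymptotically efficient and computable in linear time. Time is counted in algebraic operations and comparisons. Estimators are assumed to be *steady*, a form of insensitivity to rounding: it suffices that they are permutation invariant and Lipschitz in the observations falling in one interval. We prove that an analytic influence function of a steady linear-time statistic must have an algebraic derivative. Conversely, Abel's addition theorem evaluates sums of such functions in linear time.

For a class of analytic symmetric densities this gives an exact criterion. Where it holds, as for the normal and Student densities, a guarded estimator is efficient, runs in linear time and has breakdown point tending to 1/2. Where it fails, as for the logistic and contaminated normal densities, no steady equivariant linear-time estimator is efficient, although any superlinear budget suffices.

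We also prove a finite-sample information inequality involving running time, for permutation invariant, equivariant estimators of bounded local-shift sensitivity. For such estimators and an explicit sequence of densities, o(n log n) operations leave a variance of order at least n⁻¹, whereas O(n log n) operations achieve order n^(−3/2).

KEYWORDS: LOCATION MEASURE, GUARD ESTIMATOR, EFFICIENCY, INFLUENCE FUNCTION, ALGEBRAIC COMPUTATION TREE, ABELIAN INTEGRAL, HODGES-LEHMANN

## 1 Introduction

Given observations $X=(X_1,\dots,X_n)$, one would like an estimate of their centre that wastes no information, resists outliers, needs no tuning and takes $O(n)$ operations. These four aims motivate the article on multimeans and the guard estimator, cited here as MM. The guard estimator confines the sample mean between order statistics next to the median. It meets the last three aims, but in large samples it behaves like the median. We ask how far the first and last aims are compatible.

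The estimator behind our positive result can be shown at once. Let $f$ be a symmetric density with Fisher information $I$, and let $\psi_f=-f'/(If)$. Let $\hat\mu$ be the sample median, and $\hat\sigma$ the sample interquartile range divided by that of $f$. With $k=\max(1,\lfloor n/2-n^{2/3}\rfloor)$, put

$$T_n=\operatorname{median}\left\{X_{(k)},\ \hat\mu+\frac{\hat\sigma}{n}S_n\!\left(\frac{X-\hat\mu}{\hat\sigma}\right),\ X_{(n+1-k)}\right\},\tag{1}$$

where $S_n(x)$ approximates $\sum_i\psi_f(x_i)$ and the middle term is $\hat\mu$ if $\hat\sigma=0$. This is a one-step estimator (Bickel, 1975) placed between guards. Order statistics take linear time (Blum et al., 1973), so only the cost of $S_n$ is in question.

**Example 1** Suppose $-f'/f=\operatorname{arsinh}x$. Evaluating each term with increasing accuracy is unnecessary, because
$$\sum_i\operatorname{arsinh}x_i=\log\prod_i\{x_i+(1+x_i^2)^{1/2}\}.$$
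As with the geometric mean, a single logarithm suffices. The logistic score $\tanh(x/2)$ looks no harder. Yet we shall see that no steady equivariant estimator, of the form (1) or any other, is efficient at the logistic density in linear algebraic time.

The closest earlier lower bounds concern prescribed functions. Baur and Strassen (1983) showed that computing $\sum_i x_i^D$ exactly needs order $n\log D$ operations, and Ben-Or (1983) obtained bounds for algebraic trees by counting connected components. We use ideas from both. Shamos (1976) and Johnson and Kashdan (1978) treat exact computation of statistics and selection among pairwise sums. Cucker and Grigoriev (1999) treat approximation of piecewise polynomial functions. An efficient estimator, however, is a single number prescribed only up to a random error $o_p(n^{-1/2})$, which can far exceed the contribution of any one observation.

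In statistics, Stone (1975) showed that efficiency is attainable without knowing the symmetric density. For symmetric log-concave densities, Compton and Valiant (2025) and Wang and Gao (2026) give fast estimators that are optimal up to logarithmic and constant factors respectively. Kobayashi and Wynn (2013) reduce the algebraic degree of efficient estimating equations, and Arias-Castro et al. (2021) rule out sublinear time for optimal mode estimation. We know of no earlier proof that attaining the optimal variance for one location parameter can require superlinear time.

Part I concerns general statistics. Section 2 gives the definitions and Section 3 examines which influence functions are available in linear time. Part II concerns location. Section 4 gives the criterion for efficiency, Section 5 the information inequality, and Section 6 some limitations and questions.

# Part I: Influence Functions in Linear Time

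## 2 Computational Effort and Steadiness

### 2.1 Computational Effort

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Square roots and maxima are examples.

**Definition 1 (Cost)** A *library* is a finite set of semialgebraic functions that includes the four arithmetic operations, with $x/0=0$. An *algorithm* is a finite tree. Each node applies a library function to inputs, earlier results and arbitrary real constants, and branches on the sign of its result. The output is the last result, and the *cost* is the depth of the tree. A sequence $T_n$ runs in *linear time* if it has cost $O(n)$ over one library.

The trees for different $n$ may be unrelated. Below, $c$ denotes positive constants depending only on the library.

### 2.2 Steadiness

Let $X_1,\dots,X_n$ be independent with distribution $F$. The statistic $T_n$ has *influence function* $\psi$ if
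$$T_n(X)=\theta+n^{-1}\sum_i\psi(X_i)+o_p(n^{-1/2}).\tag{2}$$

Let $J$ be a compact interval of positive length on which $F$ has a positive $C^1$ density and $\psi$ is $C^1$. Let $N_\rho(X)$ consist of the data sets obtained by moving each observation in $J$ by at most $\rho$, leaving the others fixed. Write $\|v\|_p=(n^{-1}\sum_i|v_i|^p)^{1/p}$.

**Definition 2 (Steadiness)** The sequence $T_n$ is *steady on $J$* if **either** of the following holds.

**(S1)** Each $T_n$ is permutation invariant, and there are finite $p\ge1$ and $\lambda$ such that, with probability tending to one,
$$|T_n(y)-T_n(y')|\le\lambda\|y-y'\|_p\tag{3}$$
for all $y,y'\in N_{n^{-1/2}}(X)$.

**(S2)** For some positive sequence $\rho_n\to0$,
$$\sup_{y\in N_{\rho_n}(X)}\Big|T_n(y)-T_n(X)-n^{-1}\sum_{X_i\in J}\psi'(X_i)(y_i-X_i)\Big|=o_p(\rho_n).$$

**Remark 1** With $p=1$, inequality (3) is a finite-sample bound on the local-shift sensitivity of Hampel (1974). The mean and trimmed means satisfy (S1). So do the median and the guard estimator when $J$ avoids the population median. Condition (S2) does not require permutation invariance. With $\rho_n=n^{-1/2}$ it says that the linear expansion survives rounding errors of that size.

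## 3 Properties of Linear-Time Statistics

### 3.1 A Necessary Condition

An analytic function $h$ is *algebraic of degree at most $D$* if $Q\{x,h(x)\}\equiv0$ for a nonzero polynomial $Q$ of degree at most $D$. Primitives of algebraic functions are called *Abelian integrals*.

**Theorem 1** *Let $T_n$ have cost at most $Cn$, have influence function $\psi$, and be steady on $J$. Then countably many algebraic curves together contain $(x,\psi'(x))$ for almost every $x\in J$. If $\psi$ is analytic on $J$, then $\psi'$ is algebraic there, of degree at most*
$$\exp\{c(C+1)/F(J)\}.$$
*Under (S2), expansion (2) is not needed. It suffices that the hypotheses hold along a subsequence.*

The proof appears in Appendices A and B. The exponential dependence on $C$ is necessary, since $x^D$ can be computed in $O(\log D)$ operations.

MM sets aside the Hodges-Lehmann estimator, HL, on grounds of speed. The next result shows that approximation does not restore linear time. It assumes no regularity of the approximating statistic.

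**Corollary 1** *No linear-time sequence satisfies $\sup_{x\in[-1,1]^n}|T_n(x)-\mathrm{HL}(x)|\to0$.*

The proof is in Appendix C.

### 3.2 A Converse

**Theorem 2** *Let $\psi$ be analytic on $\mathbb R$ with algebraic derivative. Over a suitable library there are permutation invariant functions $S_n$ of cost $O(n)$, and a constant $A$, such that*
$$\Big|S_n(x)-\sum_i\psi(x_i)\Big|\le A\quad\text{whenever }\max_i|x_i|\le2^n.$$
*On any compact interval, $S_n$ is Lipschitz in each coordinate, uniformly in $n$ and the other coordinates.*

The proof is in Appendix D. It replaces the product in Example 1 by the group law of a generalized Jacobian variety.

**Example 2 (Lognormal)** The logarithm of the geometric mean has influence function $\log x$ plus a constant, which is an Abelian integral. The sample variance of the logarithms has an influence function quadratic in $\log x$, which is not. No steady linear-time statistic can have the latter influence function.

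# Part II: The Cost of Efficiency

## 4 Efficient Estimators of Location

Let $\mathcal F$ be the class of positive, even, analytic densities $f$ such that, for some $\gamma\in[0,1)$,
$$\sup_x(1+|x|)^\gamma|(\log f)''(x)|<\infty,\qquad\int|x|^{1-\gamma}f(x)\,dx<\infty.\tag{4}$$
These densities have finite Fisher information $I$. For samples from $f(\cdot-\theta)$, call $T_n$ *efficient* if $n^{1/2}(T_n-\theta)$ converges in distribution to $N(0,1/I)$.

**Theorem 3** *For $f\in\mathcal F$ the following are equivalent.*

1. *Some translation equivariant linear-time estimator is efficient at $f$ and steady on some interval.*
2. *The function $(\log f)''$ is algebraic.*
3. *An estimator of the form (1) runs in linear time, is efficient at $f$, satisfies (S1) on some interval, is location and scale equivariant, and has breakdown point tending to $1/2$.*

*For every $f\in\mathcal F$ and every $\omega_n\to\infty$, all the statistical properties in statement 3 can be achieved at cost $O(n\omega_n)$.*

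When the criterion fails, the loss is uniform over estimators with given cost and sensitivity.

**Corollary 2** *Let $f\in\mathcal F$ with $(\log f)''$ not algebraic. Fix a library and finite $C,p,\lambda$. There is $\epsilon>0$ such that, for all large $n$, every permutation invariant, translation equivariant estimator of cost at most $Cn$ satisfying (3) on $\mathbb R^n$ has*
$$nE(T_n-\theta)^2\ge(1+\epsilon)/I.$$

Both proofs are in Appendix E.

**Example 3** Table 1 applies the criterion. In the last two rows, $(\log f)''$ approaches its limit at infinity faster than every power of $x$. A nonconstant algebraic function cannot do so.

Table 1: Existence of a steady, equivariant, efficient linear-time estimator.

| Density, or its score $-f'/f$ | Exists? |
|---|---|
| Normal | Yes |
| Student, including Cauchy | Yes |
| Hyperbolic, score $x(1+x^2)^{-1/2}$ | Yes |
| Score $\operatorname{arsinh}x$ or $\arctan x$ | Yes |
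| Score $\int_0^x(1+t^4)^{-1/2}dt$ | Yes |
| Logistic | No |
| Mixture of two centred normals with unequal variances | No |

**Remark 2** An estimator that is efficient at every smooth symmetric log-concave density must be efficient at the logistic. Hence no such adaptive estimator is equivariant, steady at the logistic and computable in linear time.

## 5 An Information Inequality with Running Time

The loss in Corollary 2 may be small. The next result shows that it can be large when the information lies in fine features of the density.

**Theorem 4** *Let $T$ be permutation invariant and translation equivariant, have cost at most $Cn$, and satisfy (3) on $\mathbb R^n$ with $p=1$. Let $f$ be a positive density and $f_0\le Bf$ a $C^1$ density with $H=\int(f_0')^2/f<\infty$. Suppose their distribution functions satisfy*
$$\sup_x|F(x)-F_0(x)|+n^{-1/2}\le\kappa<1.$$
*Then*
$$\{nH\operatorname{var}_f(T)\}^{1/2}\ \ge\ 1-\frac{c\lambda B(C+1)}{\log(1/\kappa)}.\tag{5}$$

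Thus, for such estimators, the Cramér-Rao bound applies approximately with a smoothed density in the numerator of the information. The logarithm in (5) has the right order, as the following shows. Let $\phi$ be the standard normal density and
$$f_K(x)\propto\phi(x)(1+\tfrac12\cos Kx).$$
The Fisher information of $f_K$ is of order $K^2$.

**Corollary 3** *There is a constant $K_0$ such that the following hold for $K_0\le K\le n^{1/4}$.*

*(a) Every estimator as in Theorem 4 with $\lambda(C+1)\le c\log K$ has variance at least $1/(12n)$ at $f_K$.*

*(b) Some estimator as in Theorem 4, with $\lambda=13$ and cost $O(n\log K)$, has mean squared error $O\{1/(nK^2)\}$ at $f_K$.*

Both proofs are in Appendix F.

**Example 4** Take $K=n^{1/4}$ and fix $\lambda\ge13$. Among these estimators, $o(n\log n)$ operations cannot improve on the rate $n^{-1}$ of the sample mean. With $O(n\log n)$ operations the Cramér-Rao order $n^{-3/2}$ is attained.

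## 6 Discussion and Questions

**Remark 3** The lower bounds use no unproved complexity assumption, but they are statements about Definition 1. That model permits exact real arithmetic and unlimited precomputation. It excludes exponentials and integer parts at unit cost. Adding the exponential would make the logistic score cheap, and adding the integer part would make binning cheap.

**Remark 4** We do not know whether steadiness can be dropped from Theorem 1. Every monotone translation equivariant estimator satisfies (3) with $p=\infty$. Our proof covers every finite $p$, but not this endpoint.

## A Three Lemmas on Algorithms

Let $g:\mathbb R^m\to\mathbb R$ have cost $L$. We first describe $g$ by polynomial equations.

The graph of each library function is a union of sign-condition sets of finitely many polynomials in its arguments $a$ and result $y$. Enlarge this family so that it contains $y$ and is closed under $\partial_y$. At each point of the graph some member $P$ has $P=0$ and $\partial_yP\ne0$. Otherwise every member vanishing there would vanish identically in $y$, and nearby points $(a,y')$ would also lie on the graph.

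The *trace* of an input is the list of signs of these polynomials at the nodes visited. It determines the path, and there are at most $e^{cL}$ traces. For a given trace, introduce:

- a variable for each node, with an equation $P=0$ chosen as above;
- a variable $r$ for each polynomial $\tilde P$ of nonzero sign, with the equation $r\tilde P=1$.

Collect these variables in $u\in\mathbb R^N$, where $N\le cL$. Write the equations, which have degree at most $c$, as $\mathbf P(x,u)=0$. On their solution set $V$, the matrix $\partial_u\mathbf P$ is triangular with nonzero diagonal. So $V$ is an analytic manifold of dimension $m$, locally a graph over $x$.

Consider a connected component of $V$ on which all signs agree with the trace. By induction along the path, its node variables are the actual results for input $x$. The component is therefore the graph of an analytic map $u$ on an open set $U$. We call $U$ a *piece*. The function $g$ is analytic on $U$. Since the component is closed, $|u(x)|\to\infty$ as $x$ approaches a boundary point of $U$.

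Almost every $x$ lies in a piece. Indeed, off a null set the trace is locally constant and the results are continuous, because they are semialgebraic. The actual computation then sweeps out an open subset of $V$. On the component containing this subset, polynomials of sign zero vanish by analyticity, and the others cannot change sign.

For $\eta\ge0$ define $g_\eta=g-\eta|u|^2$ on each piece.

**Lemma 1 (Counting)** *Fix $\eta\ge0$ and bivariate polynomials $Q_1,\dots,Q_s$ of degree at most $D$, where $s,D\ge1$. Split each piece according to the signs of all $Q_j\{x_i,\partial_ig_\eta(x)\}$. The resulting sets have at most $e^{c(L+m)}(sD)^m$ connected components in total.*

*Proof.* Let $G(u)$ be the output variable minus $\eta|u|^2$. Adjoin row vectors $\xi$ and $\nu$ satisfying
$$\partial_uG+\xi\,\partial_u\mathbf P=0,\qquad\nu=\xi\,\partial_x\mathbf P.$$
These are uniquely determined on $V$, and $\nu=\nabla g_\eta$ on each piece. This is the differentiation argument of Baur and Strassen. We obtain a real variety of dimension $m$ in $\mathbb R^k$, with $k\le c(L+m)$, defined in degree $d_0\le c$.

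Barone and Basu (2012, Theorem 1.1) bound the number of components of all sign conditions of $S$ polynomials of degree at most $D$ on such a variety by
$$\sum_{j=0}^m4^j\binom{S+1}{j}\left\{\binom{k+1}{k-m+j+1}(2d_0)^{k-m}D^j\max(2d_0,D)^{m-j}+2(k-j+1)\right\}.$$
Take $S=sm$, use $\sum_{j\le m}\binom{sm+1}{j}\le(2es)^m$, and sum over traces. ∎

A small approximation error need not have a small gradient. The next lemma finds a nearby point where it nearly does, by a variational argument in the spirit of Ekeland (1974).

**Lemma 2 (Approximate gradient)** *For $A,\delta>0$ there is $\epsilon=\epsilon(A,\delta)>0$ with the following property. Suppose $a\in[-A,A]^m$, $\rho>0$ and*
$$\Big|g(z+\rho v)-g(z)-\rho\sum_ia_iv_i\Big|\le\epsilon\rho m\quad\text{for all }v\in(-1,1)^m.\tag{6}$$
*Then for every sufficiently small $\eta>0$, some $x$ in a piece has $\max_i|x_i-z_i|<\rho$, and $|\partial_ig_\eta(x)-a_i|\le\delta$ for all but at most $m/16$ indices.*

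*Proof.* Let $b(t)=-\log(1-t^2)$ and $\Phi(v)=\sum_i\{a_iv_i-b(v_i)\}$. The maximizer $v^0$ of $\Phi$ satisfies $b'(v_i^0)=a_i$. Since $b''\ge2$,
$$\Phi(v)\le\Phi(v^0)-|v-v^0|^2.$$

Choose $v^1$ such that $\Phi(v^1)\ge\Phi(v^0)-\epsilon m$ and $z+\rho v^1$ lies in a piece $U$. Take any $\eta>0$ with $\eta|u(z+\rho v^1)|^2\le\epsilon\rho m$. The function
$$\Psi(v)=\{g_\eta(z+\rho v)-g(z)\}/\rho-\sum_ib(v_i)$$
tends to $-\infty$ at the boundary of $\{v\in(-1,1)^m:z+\rho v\in U\}$. It therefore has a maximizer $v^*$ in this set. By (6),
$$\Phi(v^*)+\epsilon m\ge\Psi(v^*)\ge\Psi(v^1)\ge\Phi(v^0)-3\epsilon m.$$
Hence $|v^*-v^0|^2\le4\epsilon m$, and $|v_i^*-v_i^0|\le8\sqrt\epsilon$ for all but at most $m/16$ indices.

At $x=z+\rho v^*$, stationarity gives $\partial_ig_\eta(x)=b'(v_i^*)$. The $v_i^0$ lie in a compact subset of $(-1,1)$ depending only on $A$, so continuity of $b'$ completes the proof. ∎

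The last lemma says that the gradient of a cheap permutation invariant function cannot oscillate much along the order statistics. Define
$$\Delta(x,w)=\max_{E\text{ an interval}}\Big|\sum_{x_i\in E}w_i\Big|,$$
and write $t^{[\Lambda]}$ for $t$ clipped to $[-\Lambda,\Lambda]$.

**Lemma 3 (Ties)** *Let $g$ be permutation invariant. For almost every $x$, the gradient $\nu=\nabla g(x)$ satisfies*
$$\Big|\sum_i\nu_i^{[\Lambda]}w_i\Big|\le2\Lambda\left\{\frac{cB(L+m)}{\log R}+R\,\Delta(x,w)\right\}$$
*for all $B,\Lambda>0$, $R>1$ and $w\in[-B,B]^m$.*

*Proof.* Take $x$ with distinct coordinates, all of whose rearrangements lie in pieces. Fix $t$ different from every $\nu_i$. List the indices in increasing order of $x_i$. Cut the list into maximal runs on which $\nu_i-t$ has constant sign, of lengths $m_1,\dots,m_r$.

Apply Lemma 1 with $\eta=0$ and $Q(x,y)=y-t$. At any point of a piece where two coordinates are tied, permutation invariance makes the corresponding partial derivatives equal. So on each component counted by the lemma, indices of opposite sign keep their relative order. All rearrangements of $x$ in one component therefore give the same ordered partition of the indices into runs. Hence
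$$\frac{m!}{m_1!\cdots m_r!}\le e^{c(L+m)},\qquad\text{and so}\qquad\sum_jm_j\log(m/m_j)\le c(L+m).$$

Runs shorter than $m/R$ thus contain at most $c(L+m)/\log R$ indices in all. There are at most $R$ other runs. Consequently the expression in braces bounds both $|\sum_{\nu_i>t}w_i|$ and $|\sum_{\nu_i<t}w_i|$. Integrate the first sum over $t\in(0,\Lambda)$ and subtract the integral of the second over $(-\Lambda,0)$. ∎

## B Proof of Theorem 1

**i. Conditions (2) and (S1) imply (S2).** We may assume $p>1$; let $p'$ be its conjugate exponent. Put $\rho=n^{-1/2}$. For $v\in[-1,1]^n$ with $v_i=0$ whenever $X_i\notin J$, let
$$r_n(v)=n^{1/2}\{T_n(X+\rho v)-T_n(X)\}-n^{-1}\sum_{X_i\in J}\psi'(X_i)v_i.$$
We show that $\sup_v|r_n(v)|\to0$ in probability.

First let $v_i=h(X_i)$, where $h$ is fixed, smooth, supported in the interior of $J$ and bounded by one. The law of $X_i+\rho h(X_i)$ has density $1+O(\rho)$, uniformly, with respect to $F$. The joint likelihood ratio therefore has second moment $\{1+O(1/n)\}^n=O(1)$. So (2) also holds for the perturbed sample. Subtracting the two expansions gives $r_n(v)=o_p(1)$.

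Next divide $J$ into $M$ equal bins, with $M$ fixed. For each $\epsilon>0$ there is a finite set of functions $h$ as above that, with probability tending to one, approximates every bin-constant $v$ within $\epsilon$ in $\|\cdot\|_p$. To obtain it, discretize the bin values and use a smooth cutoff near the bin ends. By (S1), $r_n$ has a bounded Lipschitz constant in this norm. Hence $r_n=o_p(1)$ uniformly over bin-constant $v$.

For general $v$, let $\bar v$ replace its entries by their averages within bins, and put $w=v-\bar v$. Then $|w_i|\le2$, and $w$ sums to zero on each bin. For $y\in N_\rho(X)$ and large $n$, a set $\{i:y_i\in E\}$ with $E$ an interval splits at most four bins. So, with probability tending to one, $\Delta(y,w)\le A_Fn/M$ for all such $y$ and $w$, where $A_F$ depends only on $F$ and $J$.

Apply Lemma 3 to $nT_n$ as a function of the coordinates with $X_i\in J$, treating the others as constants. By (3), its gradient satisfies $\|\nu\|_{p'}\le\lambda$ almost everywhere in $N_\rho(X)$. Thus, almost everywhere in that box,
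$$\Big|n^{-1}\sum_i\nu_iw_i\Big|\le2\lambda^{p'}\Lambda^{1-p'}+2\Lambda\left\{\frac{c(C+1)}{\log R}+\frac{RA_F}{M}\right\}.\tag{7}$$
For a Lipschitz function on a box, an almost everywhere bound on a directional derivative controls every increment in that direction. So the right side of (7) bounds $n^{1/2}|T_n(X+\rho v)-T_n(X+\rho\bar v)|$.

Also, $|n^{-1}\sum\psi'(X_i)w_i|$ is at most twice the largest oscillation of $\psi'$ on a bin. Choosing $\Lambda$, then $R$, then $M$ large makes both bounds arbitrarily small. This proves (S2).

**ii. Condition (S2) implies the conclusion.** Let $E\subset J$ be measurable with $F(E)>0$. Let $\mu$ be the law of $(Z,\psi'(Z))$, where $Z$ has law $F$ conditioned on $E$. Let $D\ge2$ be a power of two, and suppose that $\mu$ gives zero mass to every algebraic curve of degree at most $D$. We shall bound $D$.

We use polynomial partitioning (Stone and Tukey, 1942; Guth and Katz, 2015). Polynomials of degree at most $D$ form a space of dimension greater than $D^2/2$. For a measurable set $W$, the quantity $\int_W\operatorname{sign}Q\,d\mu$ is odd and continuous on the unit sphere of this space. By the Borsuk-Ulam theorem, one polynomial bisects any $D^2/2$ given sets. Bisect $s=2\log_2D$ times in succession. This gives $Q_1,\dots,Q_s$ whose $D^2$ strict sign patterns each have mass $D^{-2}$. Call these patterns *labels*.

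Choose $\delta>0$ so that the set of points within sup-distance $\delta$ of the zero sets of the $Q_j$ has mass at most $1/32$. Take $\epsilon$ from Lemma 2 with $A=1+\sup_J|\psi'|$.

Let $z=(z_1,\dots,z_m)$ list the observations in $E$, and let $g$ be $nT_n$ as a function of these coordinates. With probability tending to one:

- $m\ge nF(E)/2$;
- inequality (6) holds with $a_i=\psi'(z_i)$ and $\rho=\rho_n\le\delta$;
- at most $m/16$ of the points $(z_i,\psi'(z_i))$ lie within $\delta$ of the zero sets.

Fix a large $n$. Then fix the indices falling in $E$, and the other observations, so that these events have conditional probability at least $1/2$. Conditionally, the $m$ labels are independent and uniform. Hence inputs $z$ satisfying the three conditions realize at least $D^{2m}/2$ label vectors. Choose one $z$ for each.

Apply Lemma 2 to these finitely many inputs, with a common small $\eta$. Each yields a point $x$ at which the signs of $Q_j\{x_i,\partial_ig_\eta(x)\}$ reproduce the label of $z_i$ for all but at most $m/8$ indices. One array of signs can arise in this way from at most $2^m(D^2)^{m/8}$ label vectors. Lemma 1 now gives
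$$\tfrac12D^{2m}\le2^mD^{m/4}\,e^{c(Cn+m)}(sD)^m.$$
Taking $m$th roots,
$$\frac{D^{3/4}}{2\log_2D}\le4\exp\left\{c\left(1+\frac{2C}{F(E)}\right)\right\}.$$
After enlarging $c$, this fails for some power of two $D\le\exp\{c(C+1)/F(E)\}$. So a curve of at most that degree has positive $\mu$-mass.

Choose a countable family of curves covering $(x,\psi'(x))$ on a subset of $J$ of the largest possible measure. The uncovered set must be null, since otherwise it could serve as $E$. If $\psi$ is analytic, take $E=J$. Then $Q\{x,\psi'(x)\}$ vanishes on a set of positive measure, and hence identically. ∎

## C Proof of Corollary 1

Let $f$ be the standard normal density truncated to $[-1,1]$, and let $J=[1/4,1/2]$. For $y\in N_\rho(X)$ put
$$U_y(t)=n^{-2}\sum_{i,j}\mathbf 1(y_i+y_j\le2t).$$
If $\rho$ is small and $|t|\le2\rho$, pairs with both observations in $J$ do not contribute. With $F_n$ the empirical distribution function of $X$,
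$$U_y(t)-U_X(t)=\frac2n\sum_{X_i\in J}\{F_n(2t-y_i)-F_n(2t-X_i)\}.$$

Now use $\sup|F_n-F|=O_p(n^{-1/2})$, the evenness of $f$, and the Lipschitz continuity of $f*f$. Uniformly in $y$ and $t$,
$$U_y(t)=\frac12+2t\int f^2-\frac2n\sum_if(X_i)(y_i-X_i)+O(\rho^2)+O_p(n^{-1/2}).$$
The median of the pairwise averages therefore satisfies
$$\mathrm{HL}(y)=\frac{\sum_if(X_i)(y_i-X_i)}{n\int f^2}+O(\rho^2)+O_p(n^{-1/2}).$$

Let $\rho_n\to0$ more slowly than both $n^{-1/2}$ and $\sup|T_n-\mathrm{HL}|$. Then $T_n$ satisfies (S2) with $\psi'=f/\int f^2$. This function is analytic but not algebraic on $J$, so Theorem 1 excludes linear time. ∎

## D Proof of Theorem 2

**i. A compact interval.** Let $\chi$ be analytic near a compact interval $E$, with algebraic derivative. We approximate $\sum_i\chi(x_i)$ for $x_i\in E$.

The arc $(x,\chi'(x))$ lies on an irreducible complex algebraic curve. It lifts to an analytic semialgebraic arc in the smooth projective model $Y$ of that curve. Along this arc $x$ is a local coordinate, so the rational differential $\omega=y\,dx$ has no pole there.

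We use Rosenlicht's form of Abel's theorem (Serre, 1988, Chapter V): *for a rational differential $\omega$ on $Y$, there are a connected commutative algebraic group $\mathcal G$, a morphism to $\mathcal G$ from $Y$ with the poles of $\omega$ removed, and an invariant differential on $\mathcal G$ whose pullback is $\omega$.* The group is a generalized Jacobian. Being quasi-projective, it can be realized as a semialgebraic submanifold of a Euclidean space, with semialgebraic group law.

We obtain an analytic semialgebraic map $a:E\to\mathcal G$. Regard $\mathcal G$ as a real Lie group. Its exponential map $\exp:\mathbb R^d\to\mathcal G$ is a covering homomorphism, so $a=\exp w$ for an analytic $w:E\to\mathbb R^d$. Integrating the invariant differential gives
$$\chi(x)=\ell\{w(x)\}+\chi_0,$$
with $\ell$ real linear and $\chi_0$ constant. It remains to approximate $\ell(W)$, where $W=\sum_iw(x_i)$.

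Scale coordinates so that $\exp$ is injective on $[-4,4]^d$. Choose a Lipschitz semialgebraic $\beta\ge0$ on $\mathcal G$ that is positive on $\exp([-\frac12,\frac12]^d)$ and zero outside $\exp((-1,1)^d)$. The distance to the complement of a suitable finite union of balls will do. Put $\beta$, $a$ and the group law in the library. Divide $E$ into finitely many intervals $E_j$, on each of which $w$ stays within sup-distance one of some $q_j\in\mathbb Z^d$.

The algorithm represents the running sum as $q+r$, with $q\in\mathbb Z^d$ and $r\in(-1,1)^d$. It stores $q$ and $\zeta=\exp r$. On reading $x_i\in E_j$ it does the following.

1. Replace $q$ by $q+q_j$, and $\zeta$ by $\zeta\,a(x_i)\exp(-q_j)$. Now $r\in(-2,2)^d$.
2. Find $e\in\mathbb Z^d\cap[-2,2]^d$ with $\beta\{\zeta\exp(-e)\}>0$. Replace $q$ by $q+e$, and $\zeta$ by $\zeta\exp(-e)$.

A lattice point nearest to $r$ passes the test in step 2. By injectivity, any point that passes restores $r\in(-1,1)^d$. The exponentials used are finitely many constants, so each observation costs $O(1)$.

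The final $q$ may depend on the data order, so we smooth it. Let $b=\beta\circ\exp$ on $(-1,1)^d$ and $b=0$ elsewhere. Define
$$\tilde\ell(W)=\frac{\sum_{q'\in\mathbb Z^d}b(W-q')\,\ell(q')}{\sum_{q'\in\mathbb Z^d}b(W-q')}.$$
Only $q'=q+e$ with $e\in\{-1,0,1\}^d$ contribute, with weights $\beta\{\zeta\exp(-e)\}$. So $\tilde\ell(W)$ costs $O(1)$ further operations. The function $\tilde\ell-\ell$ is periodic and Lipschitz, hence bounded. Thus $\tilde\ell(W)+n\chi_0$ is permutation invariant, uniformly Lipschitz in each $x_i$, and within $O(1)$ of $\sum_i\chi(x_i)$.

**ii. The tails.** For $R\ge1$,
$$\psi(x)=\psi(x^{[R]})+\psi\{\max(x,R)\}+\psi\{\min(x,-R)\}-\psi(R)-\psi(-R).$$
Part i handles the first term. For large $R$, integrating the convergent Puiseux series of $\psi'$ on $[R,\infty)$ gives
$$\psi(x)=P(x^{1/j})+b_0\log x+\chi(x^{-1/j}).$$
Here $j$ is a positive integer, $P$ is a polynomial, and $\chi$ is analytic near $[0,R^{-1/j}]$ with algebraic derivative. Sum the first term directly and the third by part i.

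For the second term, form $\Pi=\prod_i\max(x_i,R)$. Replace $\log\Pi$ by its piecewise linear interpolant at $1,2,4,\dots,2^{n^2}$, held constant beyond the last knot. This costs $O(\log n)$ by binary search, and is Lipschitz in each $x_i$ with constant $2\log2$. Its error is at most $\log2$ when $R$ and all $|x_i|$ are at most $2^n$. The finitely many $n$ with $2^n<R$ are absorbed in $A$. The left tail is treated in the same way. ∎

## E Proofs of Theorem 3 and Corollary 2

Take $\theta=0$. Since $f$ is a density, $f'(x)\to0$ along some sequence $x\to\infty$. Integration by parts along this sequence gives $I=-E(\log f)''(X_1)<\infty$. Hence $E\psi_f'(X_1)=1$, and the location model is differentiable in quadratic mean.

**1 implies 2.** A translation equivariant estimator with a limit law is regular. A regular estimator with limit $N(0,1/I)$ satisfies (2) with $\psi=\psi_f$ (van der Vaart, 1998, Lemma 8.14). By Theorem 1, $\psi_f'$ is algebraic on an interval, and hence on $\mathbb R$ by analyticity.

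**2 implies 3.** Use (1), with $S_n$ from Theorem 2. Linear cost, permutation invariance and equivariance are immediate. Replacing fewer than $k$ observations leaves both guards within the range of the original data, which gives the breakdown point.

By (4), $\max_i|X_i-\hat\mu|/\hat\sigma\le2^n$ with probability tending to one. So replacing $S_n$ by the exact sum changes (1) by $O_p(1/n)$. Also $\hat\mu$ and $\hat\sigma-1$ are $O_p(n^{-1/2})$.

Condition (4) provides an integrable envelope for the partial derivatives of $\psi_f\{(X_1-a)/b\}$ near $(a,b)=(0,1)$. Their sample averages therefore converge, uniformly on shrinking neighbourhoods of that point, to $-E\psi_f'(X_1)=-1$ and $-EX_1\psi_f'(X_1)=0$. Hence
$$n^{-1}\sum_i\psi_f\{(X_i-\hat\mu)/\hat\sigma\}=n^{-1}\sum_i\psi_f(X_i)-\hat\mu+o_p(n^{-1/2}).$$
The middle term of (1) thus has influence function $\psi_f$. The guards lie on either side of zero at distance of order $n^{-1/3}$, so with probability tending to one they are inactive. This proves efficiency.

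Let $J$ avoid zero and the quartiles of $f$. With probability tending to one, $\hat\mu$, $\hat\sigma$ and the guards are constant on $N_{n^{-1/2}}(X)$. The Lipschitz property in Theorem 2 then gives (S1) with $p=1$.

Statement 3 clearly implies statement 1.

**Superlinear budgets.** The function $\psi_f$ is odd, Lipschitz and in $L^2(F)$. Clip its values, hold it constant outside a large interval, and interpolate. This gives odd, bounded, piecewise linear functions $\chi_j\to\psi_f$ in $L^2(F)$, each with finitely many knots, and with uniformly bounded slopes. Moreover $E\chi_j'=I\,E(\chi_j\psi_f)\to1$.

For fixed large $j$, use $S_n(x)=\sum_i\chi_j(x_i)/E\chi_j'$ in (1). The cost is $O(n)$. The preceding expansion gives influence function $\chi_j/E\chi_j'$, since $\chi_j'$ is bounded, compactly supported and almost everywhere continuous. Letting $j=j_n\to\infty$ slowly enough gives efficiency at cost $O(n\omega_n)$. The bounded slopes preserve (S1). ∎

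**Corollary 2.** If the claim fails, there are such estimators along a subsequence with $\limsup nET_n^2\le1/I$. Along a further subsequence, $n^{1/2}T_n$ has a limit law with second moment at most $1/I$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), this law has $N(0,1/I)$ as a convolution factor, so it equals $N(0,1/I)$. The argument that 1 implies 2 now gives a contradiction. ∎

## F Proofs of Theorem 4 and Corollary 3

**Theorem 4.** We may assume that $T$ has finite variance. Put $h=f_0/f$ and $\nu=n\nabla T$. Almost everywhere, $|\nu_i|\le\lambda$, and $\sum_i\nu_i=n$ by equivariance.

For almost all values of the other coordinates, $Tf_0(x_i)$ and its derivative in $x_i$ are integrable. Likewise $f_0'$ is integrable, with integral zero. Integration by parts and the Cauchy-Schwarz inequality give
$$E\Big\{n^{-1}\sum_i\nu_ih(X_i)\Big\}=-\operatorname{cov}\Big\{T,\sum_i\frac{f_0'(X_i)}{f(X_i)}\Big\}\le\{nH\operatorname{var}(T)\}^{1/2}.\tag{8}$$

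Let $w_i=h(X_i)-1$, so that $|w_i|\le B$. The sum of the $w_i$ over observations in a fixed interval has mean at most $2n\sup|F-F_0|$ in absolute value. Symmetrization and Doob's maximal inequality bound the expected supremum of the centred sums by $cBn^{1/2}$. Hence $E\Delta(X,w)\le cB\kappa n$.

Lemma 3, with $\Lambda=\lambda$ and $R=\kappa^{-1/2}$, now yields
$$E\Big|n^{-1}\sum_i\nu_iw_i\Big|\le c\lambda B\left\{\frac{C+1}{\log(1/\kappa)}+\kappa^{1/2}\right\}\le\frac{c\lambda B(C+1)}{\log(1/\kappa)}.$$
The left side of (8) equals $1+E(n^{-1}\sum_i\nu_iw_i)$, which proves (5). ∎

**Corollary 3(a).** Take $f_0=\phi$. Then $f_0\le3f_K$, so $B=3$ and $H\le3$. Integration by parts gives $\sup|F-F_0|=O(1/K)$, so we may take $\kappa=O(1/K)$. If the constant in the hypothesis is small enough, the right side of (5) is at least $1/2$.

**Corollary 3(b).** Let $a$ be the least multiple of $2\pi/K$ that is at least one. Define
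$$\chi(x)=\int_0^x\operatorname{sign}(\cos Kt)\,dt\quad\text{for }|x|\le a,$$
and $\chi=0$ elsewhere. Then $\chi$ is odd and 1-Lipschitz, with $|\chi|\le\pi/(2K)$. Binary search evaluates it at cost $O(\log K)$.

As $K\to\infty$, $A_K=E\chi'(X_1)$ tends to $\pi^{-1}\int_{-1}^1\phi>1/6$. So $A_K\ge1/6$ for $K\ge K_0$. The estimator
$$T=\bar X+(nA_K)^{-1}\sum_i\chi(X_i-\bar X)$$
is permutation invariant and equivariant, and satisfies (3) with $p=1$ and $\lambda=13$.

Take $\theta=0$, and put
$$M(t)=E\chi(X_1-t),\qquad Z(t)=n^{-1}\sum_i\chi'(X_i-t)-E\chi'(X_1-t).$$
Then $M(0)=0$, $M'(0)=-A_K$ and $|M''|\le\sup|\chi|\int|f_K''|=O(K)$. Also
$$A_KT=\{A_K\bar X+M(\bar X)\}+n^{-1}\sum_i\chi(X_i)-\int_0^{\bar X}Z(t)\,dt.$$

The moments of $f_K$ are bounded uniformly in $K$. So the first two terms have $L^2$ norms $O(K/n)$ and $O\{1/(Kn^{1/2})\}$. By the Minkowski and Hölder inequalities, the third has $L^2$ norm at most
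$$\int_{\mathbb R}P(|\bar X|\ge|t|)^{1/4}\{EZ(t)^4\}^{1/4}\,dt=O(1/n),$$
using $EZ(t)^4=O(n^{-2})$ and $E\bar X^8=O(n^{-4})$. For $K\le n^{1/4}$ all three norms are $O\{1/(Kn^{1/2})\}$, as required. ∎

## References

MM. The manuscript on multimeans, the guard estimator and multiscale variance stabilization that prompted this work.

Arias-Castro, E., Qiao, W. and Zheng, L. (2021) Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Barone, S. and Basu, S. (2012) Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.*, **47**, 577–597.

Baur, W. and Strassen, V. (1983) The complexity of partial derivatives. *Theoret. Comput. Sci.*, **22**, 317–330.

Ben-Or, M. (1983) Lower bounds for algebraic computation trees. *Proc. 15th ACM STOC*, 80–86.

Bickel, P. J. (1975) One-step Huber estimates in the linear model. *J. Am. Statist. Ass.*, **70**, 428–434.

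Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E. (1973) Time bounds for selection. *J. Comput. System Sci.*, **7**, 448–461.

Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Cucker, F. and Grigoriev, D. (1999) Complexity lower bounds for approximation algebraic computation trees. *J. Complexity*, **15**, 499–512.

Ekeland, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

Guth, L. and Katz, N. H. (2015) On the Erdős distinct distances problem in the plane. *Ann. Math.*, **181**, 155–190.

Hampel, F. R. (1974) The influence curve and its role in robust estimation. *J. Am. Statist. Ass.*, **69**, 383–393.

Johnson, D. B. and Kashdan, S. D. (1978) Lower bounds for selection in X + Y and other multisets. *J. ACM*, **25**, 556–570.

Kobayashi, K. and Wynn, H. P. (2013) Computational algebraic methods in efficient estimation. arXiv:1310.6515.

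Serre, J.-P. (1988) *Algebraic Groups and Class Fields*. Springer.

Shamos, M. I. (1976) Geometry and statistics: problems at the interface. In *Algorithms and Complexity* (ed. J. F. Traub). Academic Press.

Stone, A. H. and Tukey, J. W. (1942) Generalized "sandwich" theorems. *Duke Math. J.*, **9**, 356–359.

Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge University Press.

Wang, Q. and Gao, C. (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
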